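# The Price of Response Errors in Explainable Share-of-choice Product Line Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhang, Gong and Liu (2023) design a product line by counting the respondents whose conjoint answers prove that they would buy. Linear programming duality supplies the proof, with one multiplier per answer, provided that no answer is wrong. We determine how far this approach extends when up to $k$ of a respondent's $K$ answers may be wrong. We consider $A$ two-level attributes, pairwise choices with price gaps, and every model obtained by dualizing a polyhedron, possibly with auxiliary variables, that contains all partworths compatible with $k$ errors. First, for $k\ge1$ and $K\ge 2^{20}(k+1)^7$, an exact model of this kind needs $(\Theta(K/k))^{k+1}$ inequalities in the worst case. Enumerating the error patterns is therefore essentially optimal. Second, randomly splitting the answers gives a linear-size model that is safe against $k$ errors and, with high probability, proves every purchase that survives $O(kA\log K)$ errors. Third, this loss is nearly unavoidable. For each $\varepsilon\in(0,1)$ and infinitely many $A$, there is an instance on which reducing the factor to $A^{1-\varepsilon}$ requires $2^{A^{\Omega(\varepsilon^4)}}$ inequalities. The lower bounds use no complexity assumption and hold for respondents who in fact made no mistake.

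## 1. Introduction

A firm planning a product line wants as many customers as possible to prefer one of its products to the outside option. This is the share-of-choice (SOC) problem. Customer preferences are described by partworths, which the firm learns from a conjoint survey.

Liu et al. (2023) feed the survey directly into the optimization. Each answer is a linear inequality on the respondent's partworths, and a respondent is counted only if all partworths satisfying these inequalities lead to a purchase. Dualizing this condition has two benefits.

- The model is compact, with one multiplier for each answer.
- The model is explainable, because the multipliers combine the answers into a proof of the purchase.

Both benefits are derived for error-free answers. In their Remark 2, Liu et al. suggest that existing treatments of response error can be added without disturbing the model. One of those treatments, due to Bertsimas and O'Hair (2013), allows a limited number of answers to be reversed. The compatible partworths then form a union of polyhedra, which must be enclosed in a single polyhedron before it can be dualized.

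We ask how large that polyhedron must be. Our contributions are threefold.

- **Exact models.** For fixed $k$, the worst-case number of inequalities is $\Theta(K^{k+1})$. More generally, enumeration of the error patterns is optimal up to a factor $2^{O(k)}$ whenever $K\ge2^{20}(k+1)^7$ (Theorem 1). One possible error already raises the size from linear to quadratic.
- **A compact conservative model.** Splitting the answers at random into $k+1$ groups gives a safe model with at most $K+k+1$ inequalities. With high probability it loses only a factor $O(A\log K)$ in the number of errors tolerated (Proposition 1).
- **Near-optimality of splitting.** For every fixed $\varepsilon>0$, enclosing polyhedra of polynomial size cannot reduce this factor to $A^{1-\varepsilon}$, even when $K\le A^2$. On our instances, they assign worst-case utility $-\infty$ to almost all of a family of products that the respondent provably buys (Theorem 2).

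The two lower bounds are the main results. The upper bounds combine standard tools and show that the lower bounds are tight or nearly so.

Section 2 reviews related work, and Section 3 sets up the model. Section 4 gives the upper bounds, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the E-companion.

## 2. Literature Review

Our question connects response errors in conjoint analysis with the size of linear formulations.

### 2.1. Response Errors in Conjoint Analysis

The polyhedral method is due to Toubia et al. (2003, 2004). Later work handles errors through slack variables (Evgeniou et al. 2005), mixtures of polyhedra (Toubia et al. 2007), or a budget of reversed answers (Bertsimas and O'Hair 2013). A bound on total slack preserves a compact polyhedral description, but it restricts the magnitude of errors. We study a bound on their number.

Our splitting model uses the subsampling idea of Kearns and Li (1993) and the $\varepsilon$-net argument of Haussler and Welzl (1987). Levine and Feizi (2021) similarly partition data to certify predictions against corruption.

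### 2.2. Linear Systems with Violated Constraints

Sets of points that violate few given constraints are central to chance-constrained programming (Luedtke et al. 2010, Qiu et al. 2014). The minimum number of violations can be approximated within a factor linear in the dimension. Hardness results for this and related sparsity problems appear in Arora et al. (1997), Amaldi and Kann (1998) and Bhattiprolu et al. (2025). Those results concern running time and rest on complexity assumptions, whereas ours concern formulation size and are unconditional.

We use the factorization method of Yannakakis (1991), in the form for nested polyhedra given by Braun et al. (2015), and the unique disjointness matrix of Fiorini et al. (2015). Encoding each Boolean variable of their correlation polytope by one error gives a bound of $2^{\Omega(k)}$, which does not grow with $K$. Gajarský et al. (2018) give parameterized lower bounds for independent set polytopes. Conforti et al. (2020) study the number of auxiliary variables needed for a union of two polytopes. To our knowledge, neither the exact exponent $k+1$ nor a size bound that survives a nearly linear increase in the violation budget follows from this literature.

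Our Lemma 2 extends the induction of Kaibel and Weltge (2015) to large alphabets, a setting related to lopsided disjointness (Pătraşcu 2011). Lemma 4 recovers a global distribution from sparse local ones. Passing from short local lists to global solutions is a familiar theme; see, for example, Barto and Kozik (2022). Here we must recover almost all of the probability mass from lists nearly as long as the dimension. For this we use the expanders of Guruswami et al. (2009) and the inequality of Loomis and Whitney (1949).

## 3. Preliminary

### 3.1. The Error-free Model

There are $A$ attributes with two levels each, so a product is a vector $x\in\{0,1\}^A$. A respondent has partworths $\mathbf u=(u_0,u)\in\mathbb R\times\mathbb R^A$ and buys $x$ if
$$u_0+u^\top x\ge0.$$
Here $u_0$ is the utility of the reference product $x=0$. This is a linear reparametrization of the model of Liu et al. (2023).

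A question offers two alternatives with an integer price gap, and its answer is an inequality $\mathbf q_i^\top\mathbf u\ge r_i$. Comparing two products can give any $\mathbf q_i\in\{0\}\times\{-1,0,1\}^A$. Comparing the reference product with the outside option gives $\mathbf q_i=\pm(1,0,\dots,0)$.

A *record* is the list of one respondent's $K$ answers. It is *error-free* if some partworth vector satisfies all of them strictly. Liu et al. count a respondent if the worst-case utility over the solution set of the record is nonnegative. Their model PCO-RT replaces this condition by its dual.

### 3.2. Response Errors and Safe Polyhedra

For an error budget $k$, let
$$\mathcal U_k=\{\mathbf u:\ \mathbf q_i^\top\mathbf u<r_i\text{ for at most }k\text{ indices }i\}.$$
A product is *$k$-certified* if its utility is nonnegative throughout $\mathcal U_k$.

The dualization behind PCO-RT applies to any polyhedron
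$$P=\{\mathbf u:\ \exists\,\xi,\ \ E\mathbf u+F\xi\ge f,\ \ E'\mathbf u+F'\xi=f'\}.\tag{1}$$
The *size* of this description is its number of inequalities, which is also the number of nonnegative dual multipliers. We call $P$ *$k$-safe* if $\mathcal U_k\subseteq P$. We say that $P$ *certifies* $x$ if the utility of $x$ is nonnegative on $P$. A $k$-safe polyhedron certifies only $k$-certified products.

**Remark 1 (Scope).** In our lower bounds, $P$ may depend arbitrarily on the record, have real coefficients, and take any amount of time to construct. The bounds therefore cover all linear relaxations of $\mathcal U_k$, including those strengthened by cuts or lift-and-project steps. They already hold for a line with one product. They do not cover nonlinear cones, additional integer variables, or formulations that do not arise from a set containing $\mathcal U_k$.

## 4. Error-tolerant SOC Models

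Fix $0\le d\le k\le K$ and put $g=\lfloor k/(d+1)\rfloor+1$. Assign each answer independently and uniformly to one of $g$ groups. A *piece* is the polyhedron defined by one group after deleting at most $d$ of its answers.

**Proposition 1.** *The following hold for every record.*

*(i) The closed convex hull of $\mathcal U_k$ has a description of size at most $(K+1)\binom Kk$.*

*(ii) The union of the pieces contains $\mathcal U_k$, and its closed convex hull has a description of size at most $(K+k+1)(K+1)^d$. With probability at least $1-1/(K+1)$, the union is contained in $\mathcal U_{k'}$, where*
$$k'=\big\lceil 8g\,\big(d+(A+3)\ln(K+1)\big)\big\rceil.$$
*In that event, its closed convex hull certifies every $k'$-certified product.*

The case $d=0$ keeps both benefits of the error-free model.

- For a product line, impose the dual constraints of PCO-RT once for each nonempty piece, with a common purchase indicator. There is still at most one multiplier per answer.
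- For an error-free record, a purchase is explained by $k+1$ disjoint sets of answers, each sufficient on its own. Any $k$ errors leave one of these explanations intact.

The cost is that the model is only guaranteed to recognize purchases that survive $k'=O(kA\log K)$ errors, for $k\ge1$.

## 5. Lower Bounds

### 5.1. Exact Models

For a given record, consider the least size of a $k$-safe polyhedron that certifies every $k$-certified product. Let $s^*(K,k)$ be its maximum over records with at most $K$ answers and any number of attributes.

**Theorem 1.** *If $k\ge1$ and $K\ge2^{20}(k+1)^7$, then*
$$\left(\frac{K}{40(k+1)}\right)^{k+1}\le s^*(K,k)\le\left(\frac{4K}{k+1}\right)^{k+1}.$$
*The lower bound holds for an error-free record with at most $K$ attributes.*

Each possible error thus multiplies the worst-case size by a factor of order $K/k$. In the construction, each error selects one of about $K/k$ alternatives. An ordinary simplex supplies one further selection, which accounts for the exponent $k+1$.

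### 5.2. Conservative Models

An analyst may accept a model that misses borderline purchases. The next result shows that a small model must also miss purchases that are far from borderline.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\delta=\Omega(\varepsilon^4)$ such that the following holds for infinitely many $A$. There are an error-free record with at most $A^2$ answers, budgets $1\le k\le A^\varepsilon$ and $k'\ge A^{1-\varepsilon}k$, and a nonempty set $\mathcal X$ of products such that:*

*(a) every product in $\mathcal X$ is $k'$-certified;*

*(b) on any $k$-safe polyhedron of size $s$, all but a fraction at most $s\,2^{-A^\delta}$ of the products in $\mathcal X$ have worst-case utility $-\infty$.*

The theorem has two consequences.

- **The best factor is essentially $A$.** For records of polynomial length, polynomial size permits the factor $k'/k=O(A\log A)$ but not $A^{1-\varepsilon}$. The latter can require size $2^{A^\delta}$, and Proposition 1 achieves it with size $\exp(O(A^\varepsilon\log^2A))$.
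- **The whole share can be lost.** Suppose all respondents give this record and the analyst uses one $k$-safe polyhedron of size at most $2^{A^\delta/3}$. Independently draw a catalogue of at most $2^{A^\delta/3}$ uniform products from $\mathcal X$. With probability at least $1-2^{-A^\delta/3}$, the model reports share zero for each of them. Yet each has share one even against $k'$ errors.

The construction represents a binary word by paths through many small networks, each of which tracks a few hashes of the word. The error budget limits the number of arcs that carry flow. We show that mutually consistent sparse flows must come, up to a small error, from one distribution on words. The enlarged budget therefore admits no harmful partworths, while the original budget already admits exponentially many that a safe polyhedron must contain.

## 6. Conclusions

A budget on wrong answers changes the cost of dual explanations. Among models that dualize an enclosing polyhedron, exactness essentially requires enumerating the error patterns when $K$ is large relative to $k$. Polynomial size forces a nearly linear loss in error tolerance, and random splitting nearly attains that limit.

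Three questions remain. First, our records are worst-case constructions, with many attributes, possibly large price gaps and no prior bound on the partworths. Surveys designed for certification may behave much better. Second, the size needed for the factor $A^{1-\varepsilon}$ lies between $2^{A^{\Omega(\varepsilon^4)}}$ and $2^{A^{\varepsilon+o(1)}}$, and we do not determine the exponent. Third, it would be useful to know whether semidefinite certificates obey the same limits.

# E-companion

## EC.1. Proof of Proposition 1

For nonempty polyhedra $P_j=\{\mathbf u:Q_j\mathbf u\ge \mathbf r_j\}$, Balas (1998) shows that the closed convex hull of their union is
$$\Big\{\sum_j\mathbf u_j:\ Q_j\mathbf u_j\ge\lambda_j\mathbf r_j,\ \ \lambda\ge0,\ \ \sum_j\lambda_j=1\Big\}.$$
Each polyhedron contributes its own inequalities and one more. Empty polyhedra are discarded.

The set $\mathcal U_k$ is the union of the $\binom Kk$ polyhedra obtained by deleting $k$ answers. This gives (i).

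For (ii), since $g(d+1)>k$, every point of $\mathcal U_k$ violates at most $d$ answers of some group and so lies in a piece. A group of $K_j$ answers has at most $(K_j+1)^d$ pieces. The size is therefore at most
$$\sum_j(K_j+1)^{d+1}\le(K+k+1)(K+1)^d.$$

At most $(K+1)^{A+1}$ sets occur as the set of answers violated by some $\mathbf u$. To see this, choose one witness for each such set and lower every $r_i$ slightly. The witnesses then lie in distinct open cells of an arrangement of at most $K$ hyperplanes in $\mathbb R^{A+1}$.

If such a set has more than $k'$ elements, its intersection with a given group is binomial with mean at least $8(d+(A+3)\ln(K+1))$. By the Chernoff bound, the intersection has at most $d$ elements with probability at most $(K+1)^{-A-3}$. Take a union bound over the sets and the $g\le K+1$ groups. With probability at least $1-1/(K+1)$, no point outside $\mathcal U_{k'}$ lies in a piece. Finally, a utility that is nonnegative on the pieces is nonnegative on their closed convex hull. ∎

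## EC.2. From Cones to Survey Records

Let $C\subseteq\mathbb R^A$ be a cone defined by $m$ inequalities $c^\top z\ge0$ with $c\in\{-1,0,1\}^A$. An equation counts as two inequalities. Let $J\subseteq[A]$ be a set of *marked* coordinates. Write $C_k$ for the vectors in $C$ with at most $k$ nonzero marked coordinates.

**Lemma 1.** *Let $k\le k'$, and let $\mathcal X$ be a set of products with $x^\top z\ge0$ for all $x\in\mathcal X$ and $z\in C_{k'}$. There is an error-free record with $(k'+1)(m+1)+2|J|$ answers such that:*

*(i) every $x\in\mathcal X$ is $k'$-certified;*

*(ii) for each $k$-safe $P$ of size $s$, there are vectors $\beta(x),\psi(z)\in\mathbb R_+^s$ with*
$$x^\top z=\beta(x)^\top\psi(z)$$
*for all $z\in C_k$ and all $x\in\mathcal X$ whose utility is bounded below on $P$.*

**Proof.** For an integer $W$ chosen below, record these answers:

- $c^\top u\ge-i$, for each defining vector $c$ and $i=1,\dots,k'+1$;
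- $u_j\ge-1$ and $-u_j\ge-1$, for each $j\in J$;
- $u_0\ge W+i$, for $i=1,\dots,k'+1$.

The vector $\mathbf u^\circ=(W+k'+2,0,\dots,0)$ satisfies all of them strictly.

Let $\mathbf u\in\mathcal U_{k'}$. It cannot violate all $k'+1$ versions of one comparison. Hence $u_0\ge W+1$, and for some $I\subseteq J$ with $|I|\le k'$, the vector $u$ lies in
$$R_I=\{u:\ c^\top u\ge-k'-1\text{ for all }c,\ \ |u_j|\le1\text{ for }j\in J\setminus I\}.$$
The recession cone of $R_I$ is contained in $C_{k'}$. So each $x\in\mathcal X$ gives a linear function that is bounded below on $R_I$. There are finitely many pairs $(x,I)$, and $R_I$ does not depend on $W$. Choosing $-W$ to be a common lower bound proves (i).

For $z\in C_k$ and $\lambda\ge0$, the point $\mathbf u^\circ+\lambda(0,z)$ violates at most one answer for each nonzero marked coordinate, and no other answer. Thus $\mathbf z=(0,z)$ is a recession direction of $P$. The recession cone of a projected polyhedron is the projection of its recession cone. In the notation of (1), there is therefore a $\xi$ with
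$$\psi(z):=E\mathbf z+F\xi\ge0,\qquad E'\mathbf z+F'\xi=0.$$
If the utility of $x$ is bounded below on $P$, duality gives $\beta\ge0$ and $\beta'$ with
$$E^\top\beta+E'^\top\beta'=(1,x),\qquad F^\top\beta+F'^\top\beta'=0.$$
Multiplying these by $\mathbf z$ and $\xi$ and adding gives $x^\top z=\beta^\top\psi(z)$. ∎

Both constructions below contain a square array of coordinates $w_{jl}$. Write $\bar w_{jl}=w_{jl}$ for $j\ne l$ and $\bar w_{jj}=-w_{jj}$. We identify binary vectors with sets. If $\bar w_{jl}=a_ja_l$ for a binary vector $a$, then
$$\sum_{j,l\in S}w_{jl}=(|a\cap S|-1)^2-1.\tag{2}$$

## EC.3. Proof of Theorem 1

Let $\Omega=[n]\times[b]$. A *word* is a subset of $\Omega$ with exactly one element in each position $p\in[n]$.

**Lemma 2.** *Let $\mathcal A$ be a family of words and $\mathcal S$ a family of subsets of $\Omega$. If no pair in $\mathcal A\times\mathcal S$ intersects in exactly one element, then $\mathcal A\times\mathcal S$ contains at most $2^{bn}$ disjoint pairs.*

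**Proof.** We use induction on $n$. The case $n=0$ is immediate.

For a word $a'$ on the first $n-1$ positions, let $L(a')\subseteq[b]$ be the set of last letters that extend it to a member of $\mathcal A$. For $S'\subseteq[n-1]\times[b]$, let $\mathcal F(S')$ be the family of subsets of $[b]$ that extend it to a member of $\mathcal S$. Consider only those $a'$ and $S'$ for which these are nonempty, and put $I(S')=\bigcap\mathcal F(S')$. For $Z\subseteq[b]$, define
$$R_Z=\{a':L(a')\cap Z\ne\emptyset\}\times\{S':I(S')\cap Z=\emptyset\}.$$

For any pair in $R_Z$, some letter of $L(a')$ lies outside some member of $\mathcal F(S')$. The pair therefore extends to a pair in $\mathcal A\times\mathcal S$ with the same intersection size. So $R_Z$ satisfies the hypothesis and has at most $2^{b(n-1)}$ disjoint pairs.

Now fix a disjoint pair $(a',S')$, and write $L=L(a')$ and $I=I(S')$. By hypothesis, each member of $\mathcal F(S')$ avoids $L$. Each also contains $I$, so $I\cap L=\emptyset$. The pair thus has at most $|L|\,2^{b-|I|-|L|}$ extensions. It belongs to $R_Z$ for exactly $(2^{|L|}-1)2^{b-|I|-|L|}$ sets $Z$, which is at least as many. Summing over the $2^b$ sets $Z$ completes the induction. ∎

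**The cone.** Put $n=3(k+1)$ and $b=\lfloor(K/(4(k+1)))^{1/3}\rfloor$. The assumption on $K$ gives $b\ge64(k+1)^2$, and hence $b^3\ge K/(5(k+1))$.

Divide the positions into blocks $0,\dots,k$ of three positions each. The coordinates are $t$, the array $(w_{jl})_{j,l\in\Omega}$, and one coordinate $v_{i,\alpha}$ for each of the $b^3$ partial words $\alpha$ on each block $i$. Mark the $v_{i,\alpha}$ with $i\ge1$. Define $C$ by:

1. $\sum_\alpha v_{i,\alpha}=t$ for every $i$, and $v_{0,\alpha}\ge0$ for every $\alpha$;
2. $\bar w_{jl}=\sum_{\alpha\ni j,l}v_{i,\alpha}$ when $j$ and $l$, possibly equal, both belong to block $i$;
3. the McCormick inequalities $0\le\bar w_{jl}\le\min(\bar w_{jj},\bar w_{ll})$ and $\bar w_{jl}\ge\bar w_{jj}+\bar w_{ll}-t$, for all $j\ne l$.

For $S\subseteq\Omega$, let the product $x^S$ have ones exactly at $t$ and at the $w_{jl}$ with $j,l\in S$.

Each word $a$ gives a vector $z^a\in C_k$. Set $t=1$, let $v$ indicate the parts of $a$, and set $\bar w_{jl}=a_ja_l$. By (2),
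$$(x^S)^\top z^a=(|a\cap S|-1)^2.\tag{3}$$

**Nonnegativity on $C_k$.** Let $z\in C_k$. Constraint 1 gives $t\ge0$, and constraint 3 gives $0\le\bar w_{jl}\le t$ for all $j,l$. If $t=0$, then $(x^S)^\top z=0$.

Otherwise scale to $t=1$. Each of the $k$ marked blocks has a nonzero coordinate, so each has exactly one, and it equals 1. Form a random word $a$ from these $k$ parts, with block 0 drawn from the distribution $v_{0,\cdot}$.

Then $\bar w_{jl}=\mathbb E[a_ja_l]$ for all $j,l$. Within a block, this is constraint 2. Across blocks, one of $a_j,a_l$ is deterministic, and constraint 3 forces $\bar w_{jl}=\bar w_{jj}\bar w_{ll}$. Hence $(x^S)^\top z=\mathbb E(|a\cap S|-1)^2\ge0$.

**Counting.** Apply Lemma 1 with $k'=k$. Since $m+1\le b^3+7(nb)^2\le2b^3$, the record has at most $4(k+1)b^3\le K$ answers. It has $1+(nb)^2+(k+1)b^3\le K$ attributes.

Suppose that a $k$-safe polyhedron of size $s$ certifies every $x^S$. By Lemma 1, the matrix (3) is a sum of $s$ nonnegative rank-one matrices. The support of each satisfies the hypothesis of Lemma 2. Together, the supports cover all $(b2^{b-1})^n$ disjoint pairs. Therefore
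$$s\ge(b/2)^n=(b^3/8)^{k+1}\ge\left(\frac K{40(k+1)}\right)^{k+1}.$$

The upper bound follows from Proposition 1(i), because
$$(K+1)\binom Kk=(k+1)\binom{K+1}{k+1}\le\left(\frac{3^{1/3}e\,(K+1)}{k+1}\right)^{k+1}\le\left(\frac{4K}{k+1}\right)^{k+1}.\qquad∎$$

## EC.4. Proof of Theorem 2

Fix $T=\lceil6/\varepsilon\rceil\ge7$. Let $n\equiv3\pmod4$ be sufficiently large in terms of $T$. Let $\rho$ be the power of two with $n^4\le\rho<2n^4$, and put
$$h=\rho^{T^2},\qquad q=\rho^{T^2+T+2},\qquad\theta=\rho^{-T},\qquad\eta=\frac{T^2nh}{q},\qquad k'=\tfrac12\theta h^{T(T-1)}.$$

### EC.4.1. The Hash Functions

Fix an irreducible polynomial $D$ of degree $n$ over $\mathbb F_q$. For $a\in\mathbb F_2^n$, let $p_a(Y)=\sum_ja_jY^{j-1}$. For $y\in\mathbb F_q$, define
$$\varphi_y(a)=\Big(\big(p_a^{\,h^i}\bmod D\big)(y)\Big)_{i=0}^{T-1}\in\mathbb F_q^T.$$
Theorem 3.3 of Guruswami et al. (2009), applied to these polynomials, states that every $V\subseteq\mathbb F_2^n$ with $|V|\le h^T$ satisfies
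$$\sum_{y\in\mathbb F_q}|\varphi_y(V)|\ge\big(q-(n-1)(h-1)T\big)|V|.\tag{4}$$
Since $q$ and $h$ are powers of two, $\varphi_y$ is additive, an observation also used by Cheraghchi (2009).

Let $\Lambda=\mathbb F_q\times[n]^2$ be the set of *seeds*, and let $G=\mathbb F_q^T\times\mathbb F_2^2$. Define
$$H_{(y,j,l)}(a)=(\varphi_y(a),a_j,a_l)\in G.$$
For a tuple $\sigma$ of seeds, $H_\sigma$ is the tuple of the corresponding maps. Probabilities and expectations over seeds are uniform.

**Lemma 3.** *Let $V\subseteq\mathbb F_2^n$ have at most $h^{T(T-1)}$ elements, listed in nonincreasing order of weights $c_a\ge0$. Call $a$ hidden at $\sigma\in\Lambda^{T-1}$ if an earlier element has the same image under $H_\sigma$. Then*
$$\sum_ac_a\Pr(a\text{ is hidden at }\sigma)\le\eta\sum_ac_a.$$

**Proof.** We first show by induction on $r$ that
$$\mathbb E_{\sigma\in\Lambda^r}|H_\sigma(V')|\ge(1-\eta/T)^r|V'|\quad\text{whenever }|V'|\le h^{Tr}.$$
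The case $r=0$ is immediate. For $r\ge1$, divide $V'$ into at most $h^{T(r-1)}$ parts of size at most $h^T$. Given the first seed, keep one element of each part for each hash value taken on that part. By (4), at least $(1-\eta/T)|V'|$ elements are kept on average. At most $h^{T(r-1)}$ kept elements share any one hash value. Apply the induction hypothesis to each such class, using the remaining seeds, and add.

Now take $r=T-1$. The expected number of hidden elements among the first $i$ elements of $V$ is at most $\eta i$. The weight function is a nonnegative combination of indicators of initial segments, so the lemma follows. ∎

### EC.4.2. The Cone

The unmarked coordinates are $t$, $t'$ and $(w_{jl})_{j,l\in[n]}$. The marked coordinates are
$$v_{\tau,i}(\gamma,b),\qquad\tau\in\Lambda^T,\ \ i\in[n],\ \ \gamma\in G^T,\ \ b\in\{0,1\}.$$
This coordinate is the flow in network $\tau$ that is at hash value $\gamma$ after $i-1$ bits and then reads the bit $b$. With $e_i$ the $i$th unit vector, abbreviate
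$$\pi_{\tau,0}(\gamma)=t\,\mathbf 1\{\gamma=0\},\qquad\pi_{\tau,i}(\gamma)=v_{\tau,i}(\gamma,0)+v_{\tau,i}(\gamma+H_\tau(e_i),1).$$
Define $C$ by the following constraints, all of which have coefficients in $\{-1,0,1\}$.

- **(C1)** $v\ge0$ and $v_{\tau,i}(\gamma,0)+v_{\tau,i}(\gamma,1)=\pi_{\tau,i-1}(\gamma)$.
- **(C2)** If $\tau$ and $\tau'$ differ only in position $p$, then for each $i\in[n]$, the measures $\pi_{\tau,i}$ and $\pi_{\tau',i}$ have the same marginal on the other $T-1$ positions.
- **(C3)** $t'=t$. If the first seed of $\tau$ is $(y,j,l)$, then $\bar w_{jl}$ equals the $\pi_{\tau,n}$-mass of those $\gamma$ whose first component ends in $(1,1)$.

For $S\subseteq[n]$, let $x^S$ have ones exactly at $t$, $t'$ and the $w_{jl}$ with $j,l\in S$. Put $k=n|\Lambda|^T$.

Each $a\in\{0,1\}^n$ gives a vector $z^a\in C_k$. Set $t=t'=1$ and $\bar w_{jl}=a_ja_l$, and in each network send one unit along the path that reads $a$. By additivity, $\pi_{\tau,i}$ is the point mass at $H_\tau(a_1,\dots,a_i,0,\dots,0)$, so all constraints hold. By (2),
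$$(x^S)^\top z^a=(|a\cap S|-1)^2+1.\tag{5}$$

### EC.4.3. Sparse Flows Come from One Distribution

For a measure $\mu$ on $\{0,1\}^n$, let $H_\tau\mu$ denote its image under $H_\tau$.

**Lemma 4.** *If $z\in C_{k'}$ has $t=1$, there is a nonnegative measure $\mu$ on $\{0,1\}^n$, of total mass at most 1, such that*
$$\mathbb E_\tau\|\pi_{\tau,n}-H_\tau\mu\|_1\le n^{-2}.$$

**Proof.** Each $\pi_{\tau,i}$ is a probability distribution supported on at most $k'$ points. For a function $f$ on $\Lambda^T$, let $M_pf(\tau)$ be the maximum of $f$ over all changes of the $p$th seed of $\tau$. Let $\tau_{-p}$ be $\tau$ with that seed deleted. Prefixes are padded with zeros before hashing.

For $i=0,\dots,n$, we construct functions $f_a:\Lambda^T\to\mathbb R_+$, indexed by $a\in\{0,1\}^i$, with four properties:

- **(a)** $\sum_{a:H_\tau(a)=\gamma}f_a(\tau)\le\pi_{\tau,i}(\gamma)$ for all $\tau$ and $\gamma$.
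- **(b)** $\sum_a\mathbb Ef_a\ge1-2i/\rho$.
- **(c)** $\sum_a\max f_a\le1/\theta$, and at most $k'/\theta$ of the functions are nonzero.
- **(d)** $\sum_aM_pf_a(\tau)\le1$ for all $p$ and $\tau$.

For $i=0$, take the constant function 1. We pass from $i-1$ to $i$ in three steps.

*Step 1: extend.* For $a\in\{0,1\}^{i-1}$ and $b\in\{0,1\}$, put
$$f'_{ab}(\tau)=f_a(\tau)\,\frac{v_{\tau,i}(H_\tau(a),b)}{\pi_{\tau,i-1}(H_\tau(a))}.$$
If the denominator vanishes, then $f_a(\tau)=0$ by (a), and we set $f'_{ab}(\tau)=0$.

By (C1), $f'_{a0}+f'_{a1}=f_a$. Since $H_\tau(ab)=H_\tau(a)+bH_\tau(e_i)$, property (a) holds for $f'$ at level $i$. From now on, $a$ ranges over $\{0,1\}^i$. By (c), the weights $c_a=\max f'_a$ sum to at most $2/\theta$. The set $V$ of prefixes with positive weight has at most $2k'/\theta=h^{T(T-1)}$ elements.

*Step 2: remove collisions.* Order $V$ as in Lemma 3. Set $f''_a(\tau)=0$ if $a$ is hidden at $\tau_{-p}$ for some $p$, and set $f''_a(\tau)=f'_a(\tau)$ otherwise. By Lemma 3, the total expectation falls by at most
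$$2T\eta/\theta=2T^3n/\rho^2\le1/\rho.$$

To check (d), fix $p$ and $\sigma=\tau_{-p}$, and let $\pi_\sigma$ be the common marginal in (C2). Property (a) gives $M_pf''_a(\tau)\le\pi_\sigma(H_\sigma(a))$. The prefixes with $M_pf''_a(\tau)>0$ are not hidden at $\sigma$, so they have distinct images under $H_\sigma$. Summing proves (d) for $f''$.

Likewise, the prefixes with $f''_a(\tau)>0$ have distinct images in the support of $\pi_{\tau,i}$. Hence
$$\sum_a\Pr(f''_a>0)\le k'.\tag{6}$$

*Step 3: truncate.* Let $y_a$ be the least $y\ge0$ with $\Pr(f''_a>y)\le\theta$. Define the new functions by $f_a=\min(f''_a,y_a)$. Properties (a) and (d) are preserved.

For $0\le y<y_a$ we have $\Pr(f''_a>y)>\theta$. Thus $\theta y_a\le\mathbb Ef''_a$, and so $\sum_ay_a\le1/\theta$. By (6), at most $k'/\theta$ of the $y_a$ are positive. This proves (c).

It remains to bound the loss. The Loomis–Whitney inequality states that if a subset of $\Lambda^T$ has density $\nu$, and its $T$ projections obtained by deleting one coordinate have densities $\nu_1,\dots,\nu_T$, then $\nu^{T-1}\le\prod_p\nu_p$. If $\nu\le\theta$, the arithmetic–geometric mean inequality then gives
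$$\nu\le\theta^{1/T}\nu^{1-1/T}\le\frac1{\rho T}\sum_p\nu_p.$$
Apply this to the set $\{f''_a>y\}$ for $y\ge y_a$. Its $p$th projection has density $\Pr(M_pf''_a>y)$. By (d),
$$\sum_a\mathbb E(f''_a-f_a)=\sum_a\int_{y_a}^\infty\Pr(f''_a>y)\,dy\le\frac1{\rho T}\sum_p\sum_a\mathbb EM_pf''_a\le\frac1\rho.$$
Steps 2 and 3 together lose at most $2/\rho$, which proves (b).

*Conclusion.* At level $n$, put $\zeta=2n/\rho$ and $\mu(a)=\mathbb Ef_a$. By (a), $\mu$ has mass at most 1. By (b) and (d),
$$\sum_a\mathbb E(M_pf_a-f_a)\le\zeta\quad\text{for each }p.$$
If $\tau$ and $\tau'$ differ only in position $p$, then
$$|f_a(\tau)-f_a(\tau')|\le(M_pf_a-f_a)(\tau)+(M_pf_a-f_a)(\tau').$$
Replace the seeds of $\tau$ one at a time by independent copies. Every intermediate tuple is uniform, so the triangle inequality and Jensen's inequality give
$$\sum_a\mathbb E|f_a-\mu(a)|\le2T\zeta.$$

By (a), the image of the measure $a\mapsto f_a(\tau)$ under $H_\tau$ is at $\ell_1$-distance $1-\sum_af_a(\tau)$ from $\pi_{\tau,n}$. By (b), this distance has mean at most $\zeta$. Therefore
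$$\mathbb E_\tau\|\pi_{\tau,n}-H_\tau\mu\|_1\le(2T+1)\zeta\le\frac{4T+2}{n^3}\le n^{-2}.\qquad∎$$

### EC.4.4. Completing the Proof

**Part (a).** Let $z\in C_{k'}$. By (C1), $t\ge0$. If $t=0$, then (C1) and (C3) give $z=0$.

Otherwise scale to $t=1$ and take $\mu$ from Lemma 4. For every $\tau$ whose first seed is $(y,j,l)$, (C3) gives
$$\Big|\bar w_{jl}-\sum_a\mu(a)a_ja_l\Big|\le\|\pi_{\tau,n}-H_\tau\mu\|_1.$$
Each pair $(j,l)$ occurs in the first seed with probability $n^{-2}$. By Lemma 4, these $n^2$ errors sum to at most 1. Using (2),
$$(x^S)^\top z\ge2+\sum_a\mu(a)\big((|a\cap S|-1)^2-1\big)-1\ge0.$$

Put $\ell=(n+1)/4$ and $\mathcal X=\{x^S:|S|=\ell\}$. The estimates below show that $k\le k'$. Lemma 1 therefore gives an error-free record in which every product of $\mathcal X$ is $k'$-certified.

**Parameters.** The number of attributes is $A=|J|+n^2+2$, where $|J|=2k|G|^T$. We have
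$$k\le\rho^{T^3+T^2+3T+1},\qquad|G|^T=4^T\rho^{T^4+T^3+2T^2},\qquad k'=\tfrac12\rho^{T^4-T^3-T}.$$
For $T\ge7$ and large $n$, it follows that
$$\rho^{T^4}\le A\le\rho^{T^4+3T^3},\qquad k\le\rho^{2T^3}\le A^\varepsilon,\qquad k'/k\ge\rho^{T^4-3T^3}\ge A^{1-\varepsilon}.$$

Constraint (C1) contributes $2|J|$ inequalities. Since $T|\Lambda|\le|G|$, (C2) contributes at most $|J|$. Constraint (C3) contributes $2|\Lambda|^T+2$. Thus $m+1\le4A$. As $k'\le A/\rho$, the record has at most $4A(k'+1)+2A\le A^2$ answers.

**Part (b).** Let $\mathbb E_i$ denote the average over pairs $(a,S)$ of $\ell$-subsets of $[n]$ with $|a\cap S|=i$. We use the form of Razborov's (1992) corruption lemma given by Braun et al. (2015, Lemma 4 of the arXiv version), with error parameter $1/4$. It gives an absolute constant $c_0>0$ such that, for large $n\equiv3\pmod4$, every product $X(a,S)=X_1(a)X_2(S)$ of nonnegative functions satisfies
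$$\tfrac34\mathbb E_0X-\mathbb E_1X\le2^{-c_0n}\max_{|a\cap S|\le1}X(a,S).\tag{7}$$

Let $P$ be $k$-safe of size $s$. Let $\mathcal B$ be the family of $\ell$-sets $S$ for which the utility of $x^S$ is bounded below on $P$, and let $\phi$ be its density among all $\ell$-sets. By Lemma 1 and (5), the matrix
$$Y(a,S)=\mathbf 1\{S\in\mathcal B\}\big((|a\cap S|-1)^2+1\big)$$
is a sum of $s$ such products. Each of them is at most 2 on the pairs with $|a\cap S|\le1$.

The set $S$ is uniform under both averages, so $\mathbb E_0Y=2\phi$ and $\mathbb E_1Y=\phi$. Summing (7) over the $s$ products gives
$$\phi/2\le2s\,2^{-c_0n}.$$
Finally, $A\le n^{10T^4}$. With $\delta=1/(20T^4)=\Omega(\varepsilon^4)$ and $n$ large, we obtain $\phi\le s\,2^{-A^\delta}$. Letting $n$ grow gives infinitely many values of $A$. ∎
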